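# The cheapest stabilization of complex systems on heterogeneous random graphs: exact solution for couplings with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system on a graph can be stabilized by giving each node its own amount of self-regulation. We determine the least total amount for symmetric interactions with independent, uniformly random signs. On an arbitrary weighted graph it is approximated by an explicit concave maximum. For couplings of equal strength, the normalized error vanishes when the product of the mean degree and the girth diverges. We deduce the exact limiting cost for the configuration model and for Erdős–Rényi graphs at every finite mean degree, provided degrees and couplings have finite variance. This is also the value of the standard semidefinite relaxation of the diluted spin glass. In the high-connectivity limit the cost is proportional to the mean square root of the degree, and the optimal allocation is explicit and asymptotically unique. In this limit degree fluctuations always lower the cost, even when they make the spectrum unbounded.

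## 1. Introduction

Near a stationary state, a large system with symmetric interactions evolves according to $\dot x_i=-\Lambda_ix_i+\sum_jA_{ij}x_j$. Here $A$ is the weighted adjacency matrix of a graph and $\Lambda_i$ is the self-regulation of node $i$. In May's model [1] all the $\Lambda_i$ are equal, so the largest eigenvalue of $A$ decides stability. The effect of prescribed unequal rates has been studied in [2, 3].

Silva and Metz [4] solved the resolvent equations of the configuration model in the limit of large mean degree $c$. In their setting the couplings have variance $J_1^2/c$ and the rescaled degrees $\kappa_i=k_i/c$ have a limiting law $\nu$. The Stieltjes transform of the spectral density is $\int (z-\kappa J_1^2\langle G\rangle)^{-1}d\nu$, where $\langle G\rangle=\int\kappa\,(z-\kappa J_1^2\langle G\rangle)^{-1}d\nu$. For negative binomial degrees with weak fluctuations, a truncated expansion led them to a finite support, and hence to a stable regime.

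The full equations behave differently. Their expansion in $1/z$ has nonnegative coefficients, so the $2n$-th spectral moment is at least $J_1^{2n}\int\kappa^nd\nu$. For the negative binomial family $\nu$ is a gamma law. The support is therefore unbounded, and no uniform self-regulation stabilizes the infinite system. We ask instead: *if self-regulation can be distributed freely, how much is needed, and which nodes should receive it?*

The least total is the value of a semidefinite program that is familiar from combinatorial optimization. Montanari and Sen [5] found this value for Gaussian matrices, for random regular graphs and, to leading order in large $c$, for Erdős–Rényi graphs. Exact values are also known for models built from random lifts of a fixed structure [6, 7]. Independently fluctuating degrees are harder. For the centred Erdős–Rényi matrix there is a cavity approximation [8], and Fan and Montanari [9] proved that the value per node lies between $2\sqrt c\,[1-5/(8c)+o(1/c)]$ and $2\sqrt c\,[1-1/(2c)]$. Their lower bound comes from the harmonic measure of the limiting tree. We know of no exact result for such degrees at finite $c$, with or without random signs.

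Here we solve the problem for couplings with random signs. One formula covers sparse locally tree-like graphs and arbitrary graphs of large mean degree. It gives the limiting cost of the configuration model at finite $c$. For signed Erdős–Rényi graphs it shows that the coefficient $5/8$ is exact, although the harmonic measure is not optimal. For $c\to\infty$ the cost per node is $2J_1\int\sqrt\kappa\,d\nu$, which is below May's value $2J_1$ unless $\nu=\delta_1$.

Section 2 defines the model and states the general theorem, which is proved in section 3. Sections 4 and 5 treat high and finite connectivity, section 6 treats negative binomial degrees, and section 7 discusses the results. One technical construction is left to the appendix.

## 2. The general setting

Consider a simple graph on $V=\{1,\dots,N\}$ with at least one edge. Each edge has a strength $a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for all other pairs. We set $A_{ij}=s_{ij}a_{ij}$, where the signs $s_{ij}=s_{ji}$ are independent and uniform on $\{-1,1\}$. Independent couplings $J_{ij}$ with a symmetric law take this form once we condition on their moduli.

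We write $\partial i$ for the set of neighbours of $i$, $\sum_{(i,j)}$ for a sum over ordered pairs of neighbours, and $\gamma\in[3,\infty]$ for the girth. Define
$$
\sigma_i^2=\sum_ja_{ij}^2,\qquad \sigma^2=\frac1N\sum_i\sigma_i^2,\qquad a_*=\max_{i,j}a_{ij},\qquad \delta=\frac{a_*^2}{\sigma^2\gamma}.
$$
If all strengths equal $J_1/\sqrt c$, then $\sigma=J_1$ and $\delta=1/(c\gamma)$. The letter $C$ denotes universal constants.

We identify a vector $\Lambda$ with a diagonal matrix and call it *stabilizing* if $\Lambda\succeq A$. Its entries are then nonnegative, and any uniform increase makes the system strictly stable. The minimal cost is
$$
\mathcal S(A)=\min_{\Lambda\succeq A}\sum_i\Lambda_i=\max_{\|x_i\|\le1}\sum_{i,j}A_{ij}\langle x_i,x_j\rangle ,\tag{1}
$$
where $x_i\in\mathbb R^N$ and the second equality is semidefinite duality.

We compare $\mathcal S$ with a quantity that involves no signs. Call $q=(q_{ij})_{j\in\partial i}$ *admissible* if $q_{ij}\ge0$ and $\sum_jq_{ij}\le1$ for every $i$, and set
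$$
F(q)=2\sum_{(i,j)}a_{ij}\sqrt{q_{ij}(1-q_{ji})},\qquad \mathcal P=\max_{q\ \rm admissible}F(q).\tag{2}
$$
The function $F$ is concave, and the Cauchy–Schwarz inequality gives
$$
\mathcal P\le2\sum_i\sigma_i\le2N\sigma .\tag{3}
$$

**Theorem 1.** *For every weighted graph,*
$$
\mathcal P-C\,\delta^{1/11}N\sigma\ \le\ \mathbb E\,\mathcal S(A)\ \le\ \mathcal P+4\,\delta^{1/4}N\sigma .
$$

We record two elementary properties. First, $\mathcal S$ is subadditive, so flipping one sign changes it by at most $4a_{ij}$. McDiarmid's inequality then gives, for either choice of sign,
$$
\mathbb P\big[\pm(\mathcal S-\mathbb E\mathcal S)\ge t\big]\le e^{-t^2/(4N\sigma^2)}.\tag{4}
$$
Second, for two arrays of strengths $a$ and $a'$ on $V$,
$$
|\mathbb E\mathcal S(A)-\mathbb E\mathcal S(A')|+|\mathcal P(a)-\mathcal P(a')|\le C\sqrt N\,\|a-a'\|_F ,\tag{5}
$$
where $\|\cdot\|_F$ is the Frobenius norm. For $\mathcal P$ this follows as in Eq. (3). For $\mathcal S$, use the same signs in both matrices. Grothendieck's inequality bounds $\mathcal S(\pm(A-A'))$ by $C\max u^T(A-A')v$ over $u,v\in\{-1,1\}^N$. This is a maximum of $4^N$ subgaussian variables with variance parameter at most $2\|a-a'\|_F^2$, which gives Eq. (5).

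## 3. The solution of the stabilization problem

### 3.1. The resolvent equations with self-regulation

On a tree, let $g_{ij}$ be the $i$-th diagonal element of $(\Lambda-A)^{-1}$ after the neighbour $j$ is removed. The cavity equations read $1/g_{ij}=\Lambda_i-\sum_{k\ne j}a_{ik}^2g_{ki}$. On an arbitrary graph, we call $\Lambda$ *cavity-stable* if there are numbers $g_{ij}>0$ such that
$$
\Lambda_i\ge\sum_{k\in\partial i}a_{ik}^2g_{ki},\qquad \Lambda_i\ge\frac1{g_{ij}}+\sum_{k\in\partial i\setminus j}a_{ik}^2g_{ki}\quad(j\in\partial i).\tag{6}
$$

**Lemma 1.** *With $\tau(x)=\frac12(\sqrt{1+4x}-1)$,*
$$
\mathcal P=\inf_{\Lambda\ \text{cavity-stable}}\sum_i\Lambda_i=\inf_{h_i>0}\ \sum_ih_i\Big[1+\sum_{j\in\partial i}\tau\Big(\frac{a_{ij}^2}{h_ih_j}\Big)\Big].\tag{7}
$$

*Proof.* Insert $2a\sqrt{q(1-q')}=\inf_{g>0}[q/g+a^2g(1-q')]$ in each term of $F$ and regroup:
$$
F(q)=\inf_g\sum_i\Big[\sum_{j\in\partial i}a_{ij}^2g_{ji}+\sum_{j\in\partial i}q_{ij}\Big(\frac1{g_{ij}}-a_{ij}^2g_{ji}\Big)\Big].
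$$
The sum is convex in $g$ and affine in $q$, and the admissible set is compact and convex. By Sion's minimax theorem we may maximize over $q$ first. The maximum of the $i$-th bracket is the least $\Lambda_i$ allowed by Eq. (6). This proves the first equality.

Given $h$, put $\tau_{ij}=\tau(a_{ij}^2/(h_ih_j))$ and $g_{ij}=1/[h_i(1+\tau_{ij})]$. Since $\tau(x)[1+\tau(x)]=x$, we have $a_{ij}^2g_{ji}=h_i\tau_{ij}$. Hence $\Lambda_i=h_i(1+\sum_j\tau_{ij})$ satisfies Eq. (6).

Conversely, take $(\Lambda,g)$ satisfying Eq. (6) and $\epsilon>0$. Iterating the cavity equations for $\Lambda+\epsilon$ from $g$ gives a decreasing sequence, which converges to a positive solution $\tilde g$. Set $h_i=\Lambda_i+\epsilon-\sum_ka_{ik}^2\tilde g_{ki}\ge\epsilon$ and $t_{ij}=a_{ij}^2\tilde g_{ji}/h_i$. Then $1/\tilde g_{ij}=h_i(1+t_{ij})$, so
$$
t_{ij}(1+t_{ji})=t_{ji}(1+t_{ij})=\frac{a_{ij}^2}{h_ih_j}.
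$$
Thus $t_{ij}=t_{ji}=\tau_{ij}$, and the last sum in Eq. (7) equals $\sum_i\Lambda_i+N\epsilon$. ∎

On a tree, $1/h_i$ is the diagonal resolvent. The resolvent equations are hard to solve for $h$ given $\Lambda$, but they give $\Lambda$ explicitly in terms of $h$. Only this second direction is needed for the optimization.

### 3.2. The upper bound

A cavity-stable $\Lambda$ need not stabilize a typical choice of signs. We show that it stabilizes a fraction of the choices that is large enough for Eq. (4) to apply.

The argument combines several known ideas:

- The mean characteristic polynomial of a random signing is the matching polynomial [10]. Its recursion and path expansion go back to [11], and it was used to find good signings in [12].
- The induction on ratios follows the local lemma in Shearer's form [13]. Schur complements are also used inductively for signings in [14].
- Second moments of determinants control spectral radii in [15, 16].
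- The combination of a small probability with concentration is due to Frieze [17].

**Lemma 2.** *If $\Lambda$ is cavity-stable and $\epsilon>0$, then*
$$
\mathbb P[\Lambda+\epsilon\succ A]\ge\exp\Big(-\frac{2Na_*^2}{\gamma\epsilon^2}\Big).
$$

*Proof.* Let $M_U$ be the restriction of $\Lambda+\epsilon-A$ to $U\subseteq V$. Define
$$
\mu_U=\mathbb E\det M_U,\qquad Z_U=\mathbb E\big[\det M_U\,\mathbf 1\{M_U\succ0\}\big],\qquad \mu_\emptyset=Z_\emptyset=1 .
$$
For $i\in U$, averaging $\det M_U$ over the signs at $i$ gives $(\Lambda_i+\epsilon)\det M_{U-i}-\sum_{k\in U}a_{ik}^2\det M_{U-i-k}$. Therefore
$$
\mu_U=(\Lambda_i+\epsilon)\mu_{U-i}-\sum_{k\in U}a_{ik}^2\mu_{U-i-k},\tag{8}
$$
$$
Z_U\ge(\Lambda_i+\epsilon)Z_{U-i}-\sum_{k\in U}a_{ik}^2Z_{U-i-k}.\tag{9}
$$
To see Eq. (9), note that if $M_{U-i}\succ0$, then $M_U\succ0$ exactly when $\det M_U>0$. Hence $Z_U\ge\mathbb E[\det M_U\mathbf 1\{M_{U-i}\succ0\}]$. Now average over the signs at $i$, and use in the subtracted terms that $M_{U-i}\succ0$ implies $M_{U-i-k}\succ0$.

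*Sums over paths.* Put $R_i^U=\mu_{U-i}/\mu_U$ and
$$
T_i^U=\sum_\pi a(\pi)^2\Big(\frac{\mu_{U-\pi}}{\mu_U}\Big)^2=(R_i^U)^2\Big(1+\sum_{k\in U}a_{ik}^2T_k^{U-i}\Big).
$$
Here $\pi$ runs over the self-avoiding paths in $U$ that start at $i$, including the one-node path, and $a(\pi)$ is the product of the strengths along $\pi$. We claim that
$$
\mu_U>0,\qquad T_i^U\le\epsilon^{-2},\qquad R_i^U+\epsilon T_i^U\le g_{ij}\quad\text{for }j\in\partial i\setminus U.\tag{10}
$$
Assume this for smaller sets, and put
$$
b=\Lambda_i-\sum_{k\in U}a_{ik}^2\big(R_k^{U-i}+\epsilon T_k^{U-i}\big),\qquad y=\epsilon\Big(1+\sum_{k\in U}a_{ik}^2T_k^{U-i}\Big)\ge\epsilon .
$$
By Eq. (6) we have $b\ge0$, and $b\ge1/g_{ij}$ for $j\in\partial i\setminus U$. By Eq. (8), $\mu_U/\mu_{U-i}=b+y>0$. It follows that $\epsilon T_i^U=y/(b+y)^2\le1/\epsilon$ and $R_i^U+\epsilon T_i^U=(b+2y)/(b+y)^2\le1/b$. This proves Eq. (10).

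Two further inductions use the identity $1/R_i^U=\Lambda_i+\epsilon-\sum_{k\in U}a_{ik}^2R_k^{U-i}$. The first shows that $R_i^U$ increases with $U$. The second, together with Eq. (9), shows that $Z_U>0$ and $Z_{U-i}/Z_U\le R_i^U$. In particular, $Z_V\ge\mu_V$.

*The second moment.* Grouping permutations by their cycles of length at least three gives
$$
\det M_V=\sum_\Gamma(-2)^{|\Gamma|}\,\mu_{V-\Gamma}\prod_{e\in\Gamma}A_e ,
$$
where $\Gamma$ runs over families of node-disjoint cycles and $|\Gamma|$ counts the cycles. The products of signs belonging to different families are orthonormal. The monotonicity of $R$ gives $\mu_{V-\Gamma}/\mu_V\le\prod_{O\in\Gamma}\mu_{V-O}/\mu_V$. Hence, with $O$ running over all cycles,
$$
\frac{\mathbb E(\det M_V)^2}{\mu_V^2}\le\exp\Big[4\sum_Oa(O)^2\Big(\frac{\mu_{V-O}}{\mu_V}\Big)^2\Big].
$$
A cycle of length $\ell\ge\gamma$ yields $2\ell$ oriented paths by deletion of one edge, and each of these paths determines the cycle. The sum over $O$ is therefore at most $\frac{a_*^2}{2\gamma}\sum_iT_i^V\le\frac{Na_*^2}{2\gamma\epsilon^2}$. The lemma follows from
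$$
\mu_V^2\le Z_V^2\le\mathbb P[M_V\succ0]\ \mathbb E(\det M_V)^2 .\qquad∎
$$

On the event of Lemma 2 we have $\mathcal S\le\sum_i\Lambda_i+N\epsilon$. Comparison with Eq. (4) gives
$$
\mathbb E\mathcal S\le\sum_i\Lambda_i+N\epsilon+\frac{2\sqrt{2\delta}\,N\sigma^2}{\epsilon}.
$$
Take $\epsilon=\sigma\delta^{1/4}$, or let $\epsilon\to0$ if $\delta=0$. Lemma 1 then gives the upper bound of Theorem 1.

### 3.3. The lower bound

For large girth we use square roots of probability measures as test vectors, as Fan and Montanari [9] did with the harmonic measure.

**Lemma 3.** *For every choice of signs, $\mathcal S(A)\ge(1-3/\gamma)\,\mathcal P$.*

*Proof.* Let $q$ be admissible. By continuity we may assume that all $q_{ij}<1$. Fix an integer $L\ge0$ with $2L+1<\gamma$.

Consider a walk from $i$ that steps to $j$ with probability $q_{ij}$ and halts for good with the remaining probability. Later steps follow the same rule, conditioned on not returning along the edge just used. Let $m_i^t$ be the law of its position at time $t$. Let $m_{j\setminus i}^t$ be the corresponding law for a walk from $j$ conditioned not to step first to $i$. Then
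$$
m_i^{t+1}\ge q_{ij}\,m_{j\setminus i}^t,\qquad m_j^t\ge(1-q_{ji})\,m_{j\setminus i}^t .
$$
Put $m_i=\frac1{L+1}\sum_{t=0}^Lm_i^t$ and $\rho_{ji}=\frac1{L+1}\sum_{t=0}^{L-1}m^t_{j\setminus i}$. We obtain $m_i\ge q_{ij}\rho_{ji}$ and $m_j\ge(1-q_{ji})\rho_{ji}$. The measures $\rho_{ji}$ and $\rho_{ij}$ have mass $L/(L+1)$, and their supports are disjoint by the girth condition. Hence
$$
\sum_v\sqrt{m_i(v)m_j(v)}\ge\frac L{L+1}\Big[\sqrt{q_{ij}(1-q_{ji})}+\sqrt{q_{ji}(1-q_{ij})}\Big].\tag{11}
$$

Let $x_i(v)$ be $\sqrt{m_i(v)}$ times the product of the signs along the unique path of length at most $L$ from $i$ to $v$. These are unit vectors. Since there is no cycle of length at most $2L+1$, the left side of Eq. (11) equals $s_{ij}\langle x_i,x_j\rangle$. Equation (1) gives $\mathcal S\ge\frac L{L+1}F(q)$. Choose $L+1=\lfloor\gamma/2\rfloor\ge\gamma/3$, or let $L\to\infty$ for a forest. ∎

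For weak couplings we need a different construction, which allows any number of short cycles. It is given in the appendix.

**Lemma 4.** *Let $\eta=(a_*/\sigma)^{1/5}$.*

*(a) $\mathbb E\mathcal S(A)\ge2\sum_i\sigma_i-C\eta N\sigma$.*

*(b) If a deterministic $\Lambda$ satisfies $\mathbb P[\Lambda\succeq A]\ge e^{-HN}$ with $H\ge1$, then $\sum_i\Lambda_i\ge2\sum_i\sigma_i-C\sqrt H\,\eta N\sigma$.*

Lemma 3, Lemma 4(a) and Eq. (3) give $\mathcal P-\mathbb E\mathcal S\le CN\sigma\min(1/\gamma,\eta)$. Since $\min(1/\gamma,\eta)\le(\eta^{10}/\gamma)^{1/11}=\delta^{1/11}$, Theorem 1 follows.

## 4. The high-connectivity limit

When every single coupling is weak, both the cost and the optimal allocation have closed forms. Define
$$
\Lambda_i^*=\sigma_i+\sum_{j\in\partial i}\frac{a_{ij}^2}{\sigma_j}.\tag{12}
$$
This is $h_i+\sum_ja_{ij}^2/h_j$, the expression in Lehner's formula for the norm of a free random matrix [18], evaluated at $h_i=\sigma_i$.

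**Theorem 2.** *Along any sequence of weighted graphs with $a_*/\sigma\to0$, we have $\mathcal S(A)=2\sum_i\sigma_i+o(N\sigma)$ in probability. If $\Lambda$ is stabilizing, possibly dependent on the signs, and $\sum_i\Lambda_i\le\mathcal S(A)+o(N\sigma)$, then*
$$
\sum_i|\Lambda_i-\Lambda_i^*|=o(N\sigma)\quad\text{in probability.}
$$

*Proof.* Scale so that $\sigma=1$, and note that $N\ge a_*^{-2}\to\infty$. The first claim follows from Theorem 1, Lemma 4(a) and Eqs. (3) and (4).

Fix $t\in(0,1/2)$. Let $\mathcal L$ be the set of vectors whose entries are nonnegative multiples of $t^2$ with sum at most $2\sum_i\sigma_i+2t^2N$. It has at most $2^{N(1+3/t^2)}$ elements. Put $H=2+3/t^2$. By a union bound, with probability at least $1-e^{-N}$ the sampled matrix is stabilized by no element of $\mathcal L$ whose probability of stabilizing is below $e^{-HN}$.

Rounding the given $\Lambda$ upwards keeps it stabilizing and changes it by at most $t^2N$ in total. The result lies in $\mathcal L$ with probability tending to one. It therefore suffices to treat, uniformly, the deterministic $\Lambda\in\mathcal L$ with $\mathbb P[\Lambda\succeq A]\ge e^{-HN}$.

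For such a $\Lambda$, let $\xi_i=\operatorname{sign}(\Lambda_i^*-\Lambda_i)$ and $b_i=1+t\xi_i$. Let $\bar\xi_i=\sum_ja_{ij}^2\xi_j/\sigma_i^2$, with $\bar\xi_i=0$ at isolated nodes. The vector $(b_i\Lambda_i)$ stabilizes the matrix $(\sqrt{b_ib_j}A_{ij})$ with the same probability. Lemma 4(b) applied to this matrix gives
$$
\sum_ib_i\Lambda_i\ge2\sum_i\sigma_i\sqrt{(1+t\xi_i)(1+t\bar\xi_i)}-o(N)\ge2\sum_i\sigma_i+t\sum_i\xi_i\Lambda_i^*-Ct^2N-o(N).
$$
Because $\Lambda\in\mathcal L$, this rearranges to $\sum_i|\Lambda_i-\Lambda_i^*|\le CtN+o(N)$. Finally, let $t\to0$. ∎

**Corollary 1.** *Take any sequence of simple graphs with mean degree $c\to\infty$ for which the empirical law of $\kappa_i=k_i/c$ converges to $\nu$. Let the couplings be independent copies of $J_1\chi/\sqrt c$, where $\chi$ has a fixed symmetric law of unit variance. Then, in probability,*
$$
\frac{\mathcal S(A)}N\longrightarrow2J_1\int\sqrt\kappa\,d\nu(\kappa).\tag{13}
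$$

*Proof.* By Eqs. (4) and (5), truncation reduces the claim to bounded $\chi$. In that case $\mathbb E|\sigma_i^2-J_1^2\kappa_i|=O(\sqrt{\kappa_i/c})$, so $\frac1N\sum_i\mathbb E|\sigma_i-J_1\sqrt{\kappa_i}|=O(c^{-1/4})$. The $\sqrt{\kappa_i}$ are uniformly integrable because their mean square is one. Now apply Theorem 2 conditionally on the moduli. ∎

The corollary places no restriction on the growth of $c$ with $N$, on short loops or on degree correlations.

## 5. Random graphs with finite mean degree

We now consider Erdős–Rényi graphs of fixed mean degree $c>0$, and the configuration model of uniformly chosen simple graphs with given degrees. For the latter we assume that the degree distribution converges to $p_k$, with mean $c>0$, and that $\sum_ik_i^2=O(N)$. The couplings are independent and have a fixed symmetric law of finite variance.

Both models converge locally in probability to a Galton–Watson tree [19]. Its root $o$ has degree law $p_k$, which is Poisson in the first model, and its other nodes have degree law $kp_k/c$. A *local rule* assigns admissible numbers $(q_{ij})_{j\in\partial i}$ as a measurable function of the weighted ball of a fixed radius around $i$, without reference to node labels.

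**Theorem 3.** *Under these assumptions, $\mathcal S(A)/N$ converges in probability to*
$$
S_\infty=\sup_{\text{local rules}}\ 2\,\mathbb E\sum_{j\in\partial o}|J_{oj}|\sqrt{q_{oj}(1-q_{jo})},\tag{14}
$$
*where the expectation is over the weighted tree.*

*Proof.* Let $a'_{ij}=\min(|J_{ij}|,\Delta)$ if $k_i,k_j\le\Delta$, and $a'_{ij}=0$ otherwise. Then $\|a-a'\|_F^2/N\to0$ in probability when $N\to\infty$ and then $\Delta\to\infty$. For fixed $\Delta$ and $L$, only $o(N)$ edges of $a'$ lie on cycles of length at most $L$. Delete these edges, apply Theorem 1, and use Eqs. (4) and (5). Letting $N$, $L$ and $\Delta$ tend to infinity in this order gives $\mathcal S=\mathcal P+o(N)$ in probability.

For a local rule, $F(q)/N$ converges to the expression under the supremum in Eq. (14). This follows from local convergence, because node $i$ contributes at most $2\sigma_i$ and these bounds are uniformly integrable. Hence $\mathcal P/N\ge S_\infty-o(1)$.

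For the converse, it suffices to find for each $\epsilon>0$ a local rule that is within $\epsilon N$ of the optimum for $a'$. Replace each square root in $F$ by $\sqrt{(q_{ij}+r)(1-q_{ji}+r)}$ with $0<r<1$. This changes $F$ by at most $C\Delta^2\sqrt r\,N$. The new function is concave, and its gradient has norm at most $K\sqrt N$ for a constant $K=K(\Delta,r)$.

The admissible set lies within distance $\sqrt N$ of $q=0$. Run $n$ steps of projected gradient ascent from $0$ with step size $1/(K\sqrt n)$. The average of the iterates is then within $KN/\sqrt n$ of the maximum [20, Theorem 3.2]. The projection acts separately at each node, and each gradient entry involves only one edge. The average is therefore a local rule that does not depend on $N$. Choose $r$ small and then $n$ large. ∎

Simple trial functions in Eqs. (2) and (7) already determine $S_\infty$ accurately.

**Corollary 2.** *Suppose in addition that $J_{ij}=\pm J_1/\sqrt c$, and let $k$ have law $p_k$. Then*
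$$
S_\infty=2J_1\,\mathbb E\sqrt{k/c}\,\Big(1-\frac{1+\theta}{2c}\Big),\qquad|\theta|\le4\,\mathbb E\frac1{1+k}.\tag{15}
$$
*If $c\ge2$, then $S_\infty\le2J_1\sqrt{1-1/c}$, and regular graphs attain this bound.*

*Proof.* Rescale to unit strengths, and read negative powers of $k$ as zero when $k=0$. The rule $q_{ij}=1/k_i$ and the inequality $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$ give
$$
S_\infty\ge2\,\mathbb E\sqrt k\,\Big(1-\frac{1+\mathbb Ek^{-1}}{2c}\Big).
$$
The choice $h_i=\sqrt{k_i}$ in Eq. (7), with $h_i\to0$ at isolated nodes, and the inequality $\tau(x)\le x-x^2+2x^3$ give
$$
S_\infty\le2\,\mathbb E\sqrt k-\frac{1-p_0}c\Big(\mathbb E\sqrt k-2\,\mathbb Ek^{-1/2}\Big).
$$
Conditionally on $k\ge1$, the variables $k^{-1}$ and $\sqrt k$ are negatively correlated, so $(1-p_0)\mathbb Ek^{-1/2}\le\mathbb Ek^{-1}\,\mathbb E\sqrt k$. Therefore $-p_0-2\mathbb Ek^{-1}\le\theta\le\mathbb Ek^{-1}$, which proves Eq. (15).

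For the last claim, put $Q=\sum_{(i,j)}q_{ij}\le N$. The Cauchy–Schwarz inequality gives $F\le2\sqrt{Q(\sum_ik_i-Q)}$, and $x(c-x)\le c-1$ for $x\le1$ when $c\ge2$. On a regular graph, $q_{ij}=1/c$ gives equality. ∎

For Poisson degrees, Eq. (15) becomes
$$
S_\infty=2J_1\Big[1-\frac5{8c}+O(c^{-2})\Big].\tag{16}
$$

**Comparison with the harmonic measure.** Take Poisson degrees, $c>1$ and unit strengths. Let $u_{ij}$ be the conductance to infinity of the branch at $i$ that begins with the edge $ij$, and put $u_i=\sum_ju_{ij}$. Infinite branches almost surely have positive conductance [21]. The lower bound of [9] is the value of the functional in Eq. (14) at $q_{ij}=u_{ij}/u_i$, with finite trees treated optimally. This choice is a limit of local rules, obtained by conditioning on growing balls, and so is the modification below.

This value is strictly smaller than $S_\infty$. On an edge with two infinite sides, the series law for conductances gives
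$$
\frac{\partial F}{\partial q_{ij}}=\sqrt{\frac{1-q_{ji}}{q_{ij}}}-\sqrt{\frac{q_{ji}}{1-q_{ij}}}=\sqrt{1+u_i-u_{ij}}-\sqrt{1-u_{ij}},
$$
which is strictly increasing in $u_{ij}$ for fixed $u_i$. The conductance of an infinite branch is not constant. Hence, for some $\epsilon>0$, a positive fraction $f$ of the nodes have two edges whose derivatives differ by at least $\epsilon$ and whose four $q$-values lie in $[\epsilon,1-\epsilon]$. At each such node, move a total mass $t$ towards the larger derivative, shared equally among all such pairs. The gain per node is at least $f\epsilon t-O(t^2)$, which is positive for small $t$.

The improvement also applies to the unsigned, centred matrix studied in [9]. Indeed, Lemma 3 holds with all signs positive, and each deleted edge costs at most $2$. After truncation the test vectors satisfy $\|\sum_ix_i\|^2=O(N)$, so the centring term is $O(1)$.

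## 6. Results for negative binomial degrees

For the negative binomial family of [4], the degree variance is $c+c^2/\alpha$ and $\nu$ has density $\alpha^\alpha\kappa^{\alpha-1}e^{-\alpha\kappa}/\Gamma(\alpha)$. By Eq. (13), the cost per node in the high-connectivity limit is
$$
S(\alpha)=2J_1\,\frac{\Gamma(\alpha+\frac12)}{\sqrt\alpha\,\Gamma(\alpha)}.\tag{17}
$$
This function is strictly increasing, because the concavity of the digamma function gives $\psi(\alpha+\frac12)-\psi(\alpha)>1/(2\alpha)$. It tends to May's value $2J_1$ as $\alpha\to\infty$, equals $\sqrt\pi J_1$ for geometric degrees ($\alpha=1$), and vanishes like $2J_1\sqrt{\pi\alpha}$ as $\alpha\to0$.

For couplings of equal strength, Eq. (12) reads $\Lambda_i^*=J_1\big(\sqrt{\kappa_i}+c^{-1}\sum_{j\in\partial i}\kappa_j^{-1/2}\big)$. On the limiting tree, the second term in brackets has conditional mean $\kappa_i\,\mathbb E\sqrt{k/c}$ and conditional variance at most $\kappa_i/c$. When $N\to\infty$ and then $c\to\infty$, the optimal allocation therefore becomes
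$$
\Lambda^*(\kappa)=J_1\sqrt\kappa+\tfrac12S(\alpha)\,\kappa .\tag{18}
$$
Half of the budget is distributed in proportion to the degree, and half in proportion to its square root.

The two obvious strategies do worse. Uniform self-regulation has unbounded cost for every finite $\alpha$, as noted in the introduction. For self-regulation proportional to the degree, consider the representation $A=D^{1/2}XD^{1/2}$ of [4], where $D=\operatorname{diag}(\kappa_i)$ and $X$ is a centred Gaussian matrix. There $\lambda D\succeq A$ is equivalent to $\lambda\succeq X$, so this strategy costs $2J_1$ per node whatever the value of $\alpha$.

## 7. Summary and discussion

For couplings with random signs, the least total self-regulation is asymptotically the concave maximum (2), both on sparse locally tree-like graphs and on graphs of large mean degree. Whether heterogeneity helps or harms stability depends on how self-regulation is allocated. Unbounded degrees defeat any uniform allocation. Under the optimal allocation with equal strengths, regular graphs are the most expensive configuration models of a given mean degree $c\ge2$.

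Three limitations remain.

- The upper bound uses the symmetry of the signs. It does not cover the nonzero mean coupling allowed in [4]. For the unsigned problem of [9] we improve the lower bound but do not prove a matching upper bound.
- Theorem 2 fixes the allocation only up to $o(N\sigma)$ in total. A correction of that size may be needed to make $\Lambda^*$ itself stabilizing.
- The exponents in Theorem 1 have not been optimized.

## Appendix. Test vectors for weak couplings

We prove Lemma 4. Scale so that $\sigma=1$. We may assume $\eta\le1/2$, since otherwise both claims are trivial for large $C$. Set
$$
q_{ij}=\frac{(1-\eta)\,a_{ij}^2}{(\sigma_i+\eta)^2},\qquad\text{so that}\qquad q_{ij}\le\eta^8,\quad\sum_jq_{ij}\le1-\eta .
$$
Let $\Pi$ be the nearest-point projection onto the ball $\|x\|^2\le1+\eta$ in $\mathbb R^N$. It is a contraction, and it multiplies each vector by a scalar in $(0,1]$. For $i\in U\subseteq V$, define recursively
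$$
w_i^U=\Big(1-\sum_{k\in U}q_{ik}\Big)^{1/2}e_i+\sum_{k\in U}\sqrt{q_{ik}}\,s_{ik}\,x_k^{U-i},\qquad x_i^U=\Pi w_i^U .
$$
The vector $x_i^U$ is supported in $U$ and depends only on the signs inside $U$. In particular, the signs at $i$ are independent of all the $x_k^{U-i}$. We need three estimates.

*Removal of a node.* Let $\beta^2$ be the maximum of $\mathbb E\|x_j^U-x_j^{U-i}\|^2$ over all $U$ and distinct $i,j\in U$. In $w_j^U-w_j^{U-i}$, the coefficient of $e_j$ has square at most $q_{ji}$, and the term $k=i$ has squared norm at most $2q_{ji}$. Averaging over the signs at $j$ removes all cross terms. Hence $\beta^2\le3\eta^8+(1-\eta)\beta^2$, that is, $\beta^2\le3\eta^7$.

*Overlaps.* Let $\omega^2$ be the maximum of $\mathbb E\langle x_i^U,x_j^{U'}\rangle^2$ over all $U\ni i$ and $U'\ni j$ with $i\ne j$. Replacing $x_j^{U'}$ by $y=x_j^{U'-i}$ changes the overlap by at most $\sqrt2\beta$ in $L^2$. The vector $y$ is orthogonal to $e_i$ and does not involve the signs at $i$. Separating the term $k=j$, we get
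$$
\mathbb E\langle x_i^U,y\rangle^2\le\mathbb E\langle w_i^U,y\rangle^2=\sum_{k\in U}q_{ik}\,\mathbb E\langle x_k^{U-i},y\rangle^2\le4\eta^8+(1-\eta)\omega^2 .
$$
Thus $\omega\le\sqrt2\beta+2\eta^4+(1-\eta/2)\omega$, and so $\omega\le C\eta^{5/2}$.

*Norms.* Let $\zeta$ be the largest $L^2$ norm of $\|w_i^U\|^2-1$. We have
$$
\|w_i^U\|^2-1=\sum_{k\in U}q_{ik}\big(\|x_k^{U-i}\|^2-1\big)+\sum_{k\ne l}\sqrt{q_{ik}q_{il}}\,s_{ik}s_{il}\,\langle x_k^{U-i},x_l^{U-i}\rangle .
$$
The projection does not increase $|\,\|\cdot\|^2-1|$, and the last sum has second moment at most $2\omega^2$. Hence $\zeta\le(1-\eta)\zeta+\sqrt2\omega$, and $\zeta\le C\eta^{3/2}$. By Chebyshev's inequality, $\mathbb P[x_i^U\ne w_i^U]\le C\eta$.

*Proof of (a).* Put $x_i=x_i^V$. For a fixed edge $ij$, write $x_i=\bar x_i+s_{ij}x_i'$, where $\bar x_i$ and $x_i'$ do not depend on $s_{ij}$. Decompose $x_j$ in the same way. Then
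$$
\mathbb E\,s_{ij}\langle x_i,x_j\rangle=\mathbb E\langle x_i',x_j\rangle+\mathbb E\langle x_i,x_j'\rangle .
$$
The sign $s_{ij}$ enters $w_i^V$ only through the term $k=j$. Therefore $\|x_i'\|\le\sqrt{2q_{ij}}$ always, and $x_i'=\sqrt{q_{ij}}\,x_j^{V-i}$ outside an event of probability at most $C\eta$. Moreover, $\mathbb E\langle x_j^{V-i},x_j\rangle\ge1-\zeta-\beta^2/2$. It follows that
$$
\mathbb E\,s_{ij}\langle x_i,x_j\rangle\ge(1-C\eta)\big(\sqrt{q_{ij}}+\sqrt{q_{ji}}\big).
$$
We also have $(1-\eta)\sigma_i-\eta\le\sum_ja_{ij}\sqrt{q_{ij}}\le\sigma_i$. The matrix $Y_{ij}=\langle x_i,x_j\rangle/(1+\eta)$ is positive semidefinite with $Y_{ii}\le1$, and we have shown that
$$
\mathbb E\operatorname{tr}AY\ge2\sum_i\sigma_i-C\eta N,\qquad\mathbb EY_{ij}^2\le C\eta^5\quad(i\ne j).\tag{A.1}
$$
Since $\mathcal S(A)\ge\operatorname{tr}AY$, this proves (a).

*Proof of (b).* Talagrand's inequality [22] states that $\mathbb E\exp[\operatorname{dist}(s,\mathcal K)^2/16]\le1/\mathbb P[s\in\mathcal K]$ for a uniform sign vector $s$ and a convex set $\mathcal K$. Let $\mathcal K$ be the closed convex set of real edge vectors $b$ with $\Lambda\succeq(a_{ij}b_{ij})$, and let $b$ be its point nearest to $s$. Jensen's inequality gives $\mathbb E\|s-b\|^2\le16HN$. Furthermore,
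$$
\operatorname{tr}AY\le\sum_i\Lambda_i+2\,\|s-b\|\Big(\sum_{i<j}a_{ij}^2Y_{ij}^2\Big)^{1/2}.
$$
By the Cauchy–Schwarz inequality and Eq. (A.1), the last term has expectation at most $C\sqrt H\eta^{5/2}N$. Combining this with the first bound in Eq. (A.1) proves (b). ∎
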